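# Sharp Limits on the Parallel Speedup of Kriging Believer Starting Points in Noise-Free Matérn Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Parallel Global and Local Optimization (PGLO) framework chooses the starting points of $q$ simultaneous direct searches by expected improvement with the kriging believer rule. We determine how much this rule can gain from its processors. We consider exact evaluations, one region $[0,1]^d$, a fixed zero-mean Matérn model of non-integer smoothness $\nu$, and objectives in a ball of the model's reproducing kernel Hilbert space. For fixed $T$ and large $q$, the worst-case error of the predicted minimizer after $T$ rounds has order $(\log q)^{-T/2}$, although one space-filling round achieves $q^{-\nu/d}$. Uniformly in $q\ge2$, the number of rounds needed for a small error $\varepsilon$ has order
$$1+\frac{\varepsilon^{-d/\nu}}{q}+\frac{\log(1/\varepsilon)}{\log\log(2q)}.$$
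The upper bounds allow any direct search. The lower bounds hold when the direct search is deterministic and confined to a fixed mesh, or is absent. They also require an initial design that has an interior point if $\nu<2$ and is sufficiently fine if $\nu>2$.

*Keywords:* Parallel global optimization; kriging believer; expected improvement; pattern search; lower bounds

## 1 INTRODUCTION

An optimizer inside a real-time system works against a deadline. The deadline fixes how many rounds of simulation can be run one after another, so further accuracy must be bought with more processors. A natural question is how fast the error falls when the number of rounds $T$ is fixed and the number of processors $q$ grows.

Wang, Wang, Meng and Ng (2022) designed PGLO for such systems. It selects $q$ starting points with a Gaussian process model and launches a direct search from each. The points are chosen one at a time by a modified expected improvement (mEI) criterion (Quan et al., 2013). Each pending response is replaced by its prediction, which is the *kriging believer* rule of Ginsbourger, Le Riche and Carraro (2010). The convergence theorem for PGLO gives no rate, and its proof uses only the first starting point selected in each batch. The value of the other points is studied only through measured speedups.

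In this work, we ask how far that theorem can be strengthened to credit all $q$ points. We isolate the starting-point rule by taking one region, exact evaluations, and a fixed zero-mean Matérn model of non-integer smoothness $\nu$. The objective ranges over a ball of the model's reproducing kernel Hilbert space (RKHS).

We make three contributions. First, we construct objectives on which the error after $T$ rounds is at least $c^T(T\log q)^{-T/2}$. This holds for large $q$, as long as $(T\log q)^{-T/2}\ge q^{-\alpha}$ for a fixed $\alpha<\nu/d$. It assumes a mesh-confined direct search, such as the pattern search in PGLO, and a condition on the initial design. Second, we prove the matching upper bound $C^T(T\log q)^{-T/2}$ for the predicted minimizer. Under a fixed deadline, error $\varepsilon$ therefore costs $\exp(\Theta(\varepsilon^{-2/T}))$ processors, whereas a space-filling rule needs $O(\varepsilon^{-d/\nu})$. Third, under the same assumptions we find the number of rounds needed for error $\varepsilon$, up to constants, for all $q\ge2$. For $q=\lceil\varepsilon^{-A}\rceil$ with $A>d/\nu$, this number is asymptotic to $\log(1/\varepsilon)/\log\log(1/\varepsilon)$, whatever the value of $A$.

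To our knowledge, these are the first convergence rates for expected improvement with the ordinary kriging believer. They relate to earlier work as follows.

1. Sugiura, Takeuchi and Takeno (2026) list the kriging believer among the heuristics that lack guarantees, and prove Bayesian regret bounds for a randomized variant. Azimi, Jalali and Fern (2012) bound the effect of artificial responses on the predictor. Nagaswetha and Pathak (2026) study the separation of points within a batch. We analyze the error of the unmodified rule over a whole run.

2. Upper bounds are known for other parallel rules (Desautels, Krause and Burdick, 2014; Takeno and Iwazaki, 2026). The lower bounds of Li and Scarlett (2022) and Ma, Chen and Scarlett (2026) concern cumulative regret with noisy batches. In our setting, the best bound valid for all algorithms has order $(qT)^{-\nu/d}$ (Bull, 2011), and our lower bound is far larger.

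3. Ryzhov (2016) showed that sequential expected improvement samples the inferior members of a finite noisy set only logarithmically often. Our factor $\log q$ comes from the same Gaussian tail. Yarotsky (2013) used a negative kernel translate as a misleading objective, and our construction starts there when $\nu<2$. The main new step is to keep the predictor misled through many rounds of true feedback, with a bounded total norm.

Section 2 gives an example and the required background, and Section 3 specifies the algorithm. Section 4 states the convergence rate, Section 5 derives the speedup, and Section 6 concludes. The appendices contain the proofs.

## 2 Backgrounds and basics

### 2.1 Motivating example for a crowded batch

Take the domain $[0,1]$, the covariance $e^{-|x-x'|}$, and one observation $f(1/2)=-1$. The predictor is $-e^{-|x-1/2|}$, and believed responses never change it.

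Wherever $q\ge2$ points are placed, the interval $[1/2,1/2+1/q]$ retains a gap of length at least $1/(q^2+q)$. At the midpoint of that gap, the predictive standard deviation is at least $c/q$, and the prediction is within $1/q$ of the best value. The largest expected improvement thus stays above $c/q$ throughout the batch.

A point with $|x-1/2|\ge1/4$ is predicted to be worse by a constant. By the Gaussian tail bound, it can compete only if its variance is at least $c/\log q$. This forces it to lie at distance at least $c/\log q$ from all earlier points. Half of the domain therefore receives only $O(\log q)$ of the $q$ starting points.

This example concerns one round. In later rounds the predictor is corrected by true responses, and the difficulty is to quantify how much these corrections help.

### 2.2 Direct search methods

A direct search evaluates *follow-up points* after a starting point $x$. We call it *mesh-confined* if these points lie in $x+\mathcal M\mathbb Z^d$, where $\mathcal M>0$ is fixed. The points may otherwise be chosen adaptively and in any number.

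PGLO uses pattern search (Torczon, 1997), halving the mesh after a failure and stopping at a preset threshold. With a fixed initial mesh, coordinate directions, and infeasible poll points discarded, this search is mesh-confined. So is the search that evaluates no follow-up points, which gives the usual batch kriging believer.

### 2.3 Gaussian process model

Let $D=[0,1]^d$. Let $k$ be a Matérn covariance of non-integer smoothness $\nu>0$ with $k(0)=1$. Write $\mathcal H$ for its RKHS on $\mathbb R^d$ and $\|\cdot\|$ for the norm.

For a finite set $X$, let $I_X$ be the orthogonal projection onto $V_X=\operatorname{span}\{k(\cdot-x):x\in X\}$. Given exact values of $f\in\mathcal H$ on $X$, the predictor is $I_Xf$ and the predictive standard deviation is
$$s_X(x)=\operatorname{dist}(k(\cdot-x),V_X)\le1.$$
This decreases as $X$ grows, and
$$|u(x)|\le\|u\|\,s_X(x)\qquad\text{whenever }u\in\mathcal H\text{ vanishes on }X.\tag{1}$$

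Put $m=\nu+d/2$. We use three standard facts; see Wendland (2005) for background.

**(F1)** The Fourier transform of $k$ at frequency $y$ is proportional to $(\vartheta^2+|y|^2)^{-m}$ for some $\vartheta>0$. Hence $\mathcal H$ is the Sobolev space $H^m(\mathbb R^d)$ with an equivalent norm. Also, the derivatives of $k$ of order less than $2\nu$ are bounded and uniformly continuous.

**(F2)** By the Sobolev embedding into $C^\nu$, the Taylor polynomial of $u\in\mathcal H$ of degree $\lfloor\nu\rfloor$ at $y$ approximates $u(x)$ within $C\|u\|\,|x-y|^\nu$.

**(F3)** The function $k$ decreases strictly in $|x|$. The Bessel series gives $k(x)=k_1(|x|^2)+|x|^{2\nu}k_2(|x|^2)$, with $k_1,k_2$ entire, $k_1'(0)\ne0$ and $k_2(0)\ne0$.

## 3 Parallel local search with kriging believer starting points

With one region, the global stage of PGLO assigns all processors to that region. With exact evaluations, its allocation stage has no effect. We make one further simplification: the global component of its additive model is frozen at zero, and the covariance parameters are fixed. What remains is Algorithm 1. Each selection of $q$ starting points, including a restart, counts as a *round*.

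> **Algorithm 1.** Fix $q\ge2$ and a nonempty finite initial design $X_0\subset D$.
>
> *Step 1 (Initialization).* Evaluate $f$ on $X_0$.
>
> *Step 2 (Local search stage).* For $t=0,\dots,T-1$:
>
> *2a (Model).* Set $\mu_t=I_{X_t}f$ and $A_0=X_t$.
>
> *2b (Starting points).* For $i=0,\dots,q-1$, choose $x_{i+1}\in D$ to maximize
> $$\mathrm{mEI}_i(x)=\mathbb E\Big(\min_{A_i}\mu_t-\mu_t(x)+s_{A_i}(x)Z\Big)^+,\qquad Z\sim N(0,1),\tag{2}$$
> and set $A_{i+1}=A_i\cup\{x_{i+1}\}$.
>
> *2c (Follow-up points).* Evaluate $x_1,\dots,x_q$ and run a direct search in $D$ from each. Let $X_{t+1}$ be the finite set of all points evaluated so far.
>
> *Step 3 (Return).* Report a point $\hat x_T\in D$.

In (2), believed responses update both the variance and the best value, as is usual for this rule. Tie-breaking, follow-up points and the reported point are arbitrary deterministic functions of the data. Two natural reporting rules are the *predicted minimizer*, which minimizes $\mu_T=I_{X_T}f$ over $D$, and the *best evaluated point*, which PGLO returns. For a fixed $R>0$, the worst-case error is
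$$E(q,T)=\sup_{\|f\|\le R}\Big(f(\hat x_T)-\min_Df\Big).$$

**Table 1. Key notations for round $t$**

| Notation | Definition |
|---|---|
| $S_t=s_{X_t}$ | predictive standard deviation before the round |
| $g_t=\mu_t-\min_D\mu_t$ | predicted optimality gap |
| $v_i=s_{A_{i-1}}(x_i)$ | the *pivot* of $x_i$: its standard deviation when selected |
| $\eta_t=\max_D\mathrm{mEI}_q>0$ | largest value of (2) left after $q$ selections |

## 4 Convergence rate of the algorithm

The upper bounds need only the first of the following assumptions.

**Assumption 1.** Evaluations are exact, the model is that of Section 2.3, and $\|f\|\le R$.

**Assumption 2.** (a) The direct search is mesh-confined, and neither $\mathcal M$ nor $X_0$ depends on $q$ or $T$.

(b) If $\nu<2$, then $X_0$ contains an interior point of $D$. If $\nu>2$, every point of $D$ is within distance $h_*$ of $X_0$, where $h_*>0$ depends only on $k$ and $d$ and is fixed in Appendix D.

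Positive constants $c,C$ may change between occurrences. They may depend on $d,k,R,X_0,\mathcal M$ and fixed exponents, but never on $q,T,t$ or $\varepsilon$.

The analysis has four parts. First, we count how many points with large pivots fit into a ball. Lemma 1 is a local form of the determinant estimates for greedy approximation by DeVore, Petrova and Wojtaszczyk (2013) and Wenzel, Santin and Haasdonk (2023).

**Lemma 1.** Let $A$ be finite, let $x_1,\dots,x_n$ lie in a ball of radius $r$, and let $b\ge1$ and $\sigma>0$. Suppose that for every $i$,
$$s_A(x_i)\le br^\nu\qquad\text{and}\qquad s_{A\cup\{x_1,\dots,x_{i-1}\}}(x_i)\ge\sigma.$$
Then $n\le\log b+Cr^d\sigma^{-d/\nu}$.

Removing conditioning points increases standard deviations. Hence Lemma 1 applies to any subsequence of starting points with pivots at least $\sigma$, provided $A$ was evaluated before them. With $A=\emptyset$, $r=\sqrt d$ and $b=1$, it shows that
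$$\text{a whole run has at most }C\sigma^{-d/\nu}\text{ starting points with pivot at least }\sigma.\tag{3}$$

Second, we describe a single round.

**Lemma 2.** For any $f\in\mathcal H$, the following hold in each round $t$.

(a) Some point of $A_q$ has $g_t\le\eta_t$, and all pivots except possibly one are at least $\eta_t$.

(b) If $g=g_t(x_i)\ge\eta_t$, then $v_i\ge g/\sqrt{8\log(eg/\eta_t)}$.

(c) For every $z\ge1$, we have $S_{t+1}\le\max\{e^{6z^2}\eta_t,\ g_t/z\}$ on $D$.

(d) We have $\eta_t\le Cq^{-\nu/d}$. More generally, for any $\eta>0$, at most $C\eta^{-d/\nu}/q$ rounds have $\eta_t\ge\eta$.

Third, we show that every round with a small $\eta_t$ contracts the uncertainty at the points that matter.

**Lemma 3.** Under Assumption 1, let $\varepsilon>0$ and $z\ge2+4R$. Call round $t$ *good* if $e^{6z^2}\eta_t\le\varepsilon$. If $n\ge1$ of the rounds $0,\dots,T-1$ are good, then every $x\in D$ with $g_T(x)\le\varepsilon$ satisfies
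$$f(x)-\min_Df\le(1+2R)\max\Big\{\varepsilon,\Big(\frac{4R}{z\sqrt n}\Big)^n\Big\}.$$
If round $T$ is also run and is good, the best point of $X_{T+1}$ satisfies the same bound.

Fourth, we construct a *decoy*: an initial predictor whose minimum is flat enough to keep attracting starting points.

**Lemma 4.** Under Assumption 2(b), there are an interior point $p\in D$, an exponent $\beta\in(\nu,2\nu]$ and $f_0\in V_{X_0}$ with $\|f_0\|=R/2$, such that $G_0=f_0-f_0(p)$ satisfies
$$c|x-p|^\beta\le G_0(x)\le C|x-p|^\beta\qquad(x\in D).$$
On a punctured neighborhood of $p$, the function $G_0$ is smooth and its derivatives of order $j$ are bounded by $C_j|x-p|^{\beta-j}$.

Our main result follows.

**Theorem 1.** Suppose Assumption 1 holds, and fix $0<\alpha<\nu/d$. There are $c,C,q_0$ such that the following hold for all $q\ge q_0$ and $T\ge1$ with
$$(T\log q)^{-T/2}\ge q^{-\alpha}.\tag{4}$$

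(a) With any direct search, the predicted minimizer achieves
$$E(q,T)\le C^T(T\log q)^{-T/2}.$$

(b) Under Assumption 2, every reporting rule has
$$E(q,T)\ge c^T(T\log q)^{-T/2}.$$

Condition (4) covers every fixed $T$ once $q$ is large, and it allows $T$ to grow to order $\log q/\log\log q$.

For the lower bound, we dig nested valleys beside the decoy. Each new valley lies in a ball that all earlier evaluations missed. Its floor remains just above the level of the decoy, so the next batch is drawn to the decoy again and leaves another empty ball. Only the last valley, which is never observed, goes below that level.

## 5 Speedup studies

### 5.1 Alternative starting-point rules

The slow rate in Theorem 1 is due to the selection rule. Suppose that at least half of the starting points in each round maximize $s_{A_i}$ instead of (2). Each such pivot is at least $\max_DS_T$, so (3) gives $\max_DS_T\le C(qT)^{-\nu/d}$. By (1), the predicted minimizer then has error $O((qT)^{-\nu/d})$. This is the minimax order for $qT$ evaluations (Bull, 2011, Theorem 1). We use this space-filling rule as the benchmark.

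### 5.2 Results and discussions

Let $\mathcal T(q,\varepsilon)=\min\{T\ge1:E(q,T)\le\varepsilon\}$. A mesh-confined search visits a bounded number of distinct points per round, so $\mathcal T$ measures parallel evaluation time up to a constant.

**Theorem 2.** Under Assumptions 1 and 2, let the algorithm report either the predicted minimizer or the best evaluated point. There are $c,C,\varepsilon_0>0$ such that for all $q\ge2$ and $0<\varepsilon\le\varepsilon_0$,
$$c\ \le\ \mathcal T(q,\varepsilon)\Big/\Big(1+\frac{\varepsilon^{-d/\nu}}q+\frac{\log(1/\varepsilon)}{\log\log(2q)}\Big)\ \le\ C.$$
The upper bound does not need Assumption 2.

**Corollary 1.** Under Assumptions 1 and 2, the following hold as $\varepsilon\to0$.

(a) For fixed $T$ and the predicted minimizer, the least $q$ with $E(q,T)\le\varepsilon$ is $\exp(\Theta(\varepsilon^{-2/T}))$.

(b) For either reporting rule and every fixed $A>d/\nu$,
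$$\mathcal T(\lceil\varepsilon^{-A}\rceil,\varepsilon)=(1+o(1))\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}.$$

**Table 2. Worst-case performance of the predicted minimizer under Assumptions 1 and 2**

| Quantity | Kriging believer | Space-filling rule |
|---|---|---|
| Error for fixed $T$ | $\Theta((\log q)^{-T/2})$ | $O(q^{-\nu/d})$ |
| Processors for error $\varepsilon$, fixed $T$ | $\exp(\Theta(\varepsilon^{-2/T}))$ | $O(\varepsilon^{-d/\nu})$ |
| Rounds for $q=\lceil\varepsilon^{-A}\rceil$, $A>d/\nu$, small $\varepsilon$ | $\sim\log(1/\varepsilon)/\log\log(1/\varepsilon)$ | $1$ |

An optimal sequential method needs order $\varepsilon^{-d/\nu}$ evaluations. Relative to it, Theorem 2 gives a speedup proportional to $q$ until $q$ reaches the order of $\varepsilon^{-d/\nu}\log\log(1/\varepsilon)/\log(1/\varepsilon)$. Beyond that point, polynomially many processors improve the time by only a bounded factor. The rule thus uses its processors efficiently when many rounds are available, but it is exponentially wasteful under a fixed deadline. These are asymptotic statements, and they do not predict timings with four or eight processors.

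## 6 Summary

We have found the worst-case convergence rate and speedup of the starting-point rule in PGLO, for exact evaluations on one region under a fixed Matérn model of non-integer smoothness. Its convergence guarantee can be strengthened to linear speedup, apart from an additive term of order $1+\log(1/\varepsilon)/\log\log(2q)$ in the number of rounds. Under Assumption 2 this term is necessary, and mesh-confined pattern search does not reduce it. Noisy evaluations, several regions, and refitted global models or covariance parameters are not covered.

## References

Azimi, J., A. Jalali, and X. Fern (2012). Hybrid batch Bayesian optimization. arXiv:1202.5597.

Bull, A. D. (2011). Convergence rates of efficient global optimization algorithms. *Journal of Machine Learning Research* 12, 2879–2904.

Desautels, T., A. Krause, and J. W. Burdick (2014). Parallelizing exploration-exploitation tradeoffs in Gaussian process bandit optimization. *Journal of Machine Learning Research* 15, 4053–4103.

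DeVore, R., G. Petrova, and P. Wojtaszczyk (2013). Greedy algorithms for reduced bases in Banach spaces. *Constructive Approximation* 37.

Ginsbourger, D., R. Le Riche, and L. Carraro (2010). Kriging is well-suited to parallelize optimization. In *Computational Intelligence in Expensive Optimization Problems*. Springer.

Li, Z. and J. Scarlett (2022). Gaussian process bandit optimization with few batches. *AISTATS*. arXiv:2110.07788.

Ma, C., K. Chen, and J. Scarlett (2026). Batched kernelized bandits: Refinements and extensions. arXiv:2603.12627.

Nagaswetha, K. and R. Pathak (2026). Efficient conditioning: Why pseudo-observation batch Bayesian optimization works (when it doesn't). arXiv:2605.18819.

Quan, N., J. Yin, S. H. Ng, and L. H. Lee (2013). Simulation optimization via kriging: A sequential search using expected improvement with computing budget constraints. *IIE Transactions* 45.

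Ryzhov, I. O. (2016). On the convergence rates of expected improvement methods. *Operations Research* 64.

Schaback, R. (1999). Improved error bounds for scattered data interpolation by radial basis functions. *Mathematics of Computation* 68.

Sugiura, S., I. Takeuchi, and S. Takeno (2026). Randomized kriging believer for parallel Bayesian optimization with regret bounds. arXiv:2603.01470.

Takeno, S. and S. Iwazaki (2026). Improved regret analysis for parallel Gaussian process bandit optimization. arXiv:2608.16492.

Torczon, V. (1997). On the convergence of pattern search algorithms. *SIAM Journal on Optimization* 7.

Wang, H., S. Wang, Q. Meng, and S. H. Ng (2022). Enhanced global optimization with parallel global and local structures. arXiv:2201.10255.

Wendland, H. (2005). *Scattered Data Approximation*. Cambridge University Press.

Wenzel, T., G. Santin, and B. Haasdonk (2023). Analysis of target data-dependent greedy kernel algorithms: Convergence rates for $f$-, $f\cdot P$- and $f/P$-greedy. *Constructive Approximation* 57.

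Yarotsky, D. (2013). Examples of inconsistency in optimization by expected improvement. *Journal of Global Optimization* 56. arXiv:1109.1320.

## A Proof of Lemma 1

Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of the Gram matrix of the vectors $u_i=(1-I_A)k(\cdot-x_i)$. Its trace is at most $nb^2r^{2\nu}$. By Gram–Schmidt orthogonalization, its determinant is at least $\sigma^{2n}$.

Let $J$ be the dimension of the space of polynomials of degree at most $\lfloor\nu\rfloor$. For $j\ge J$, cover the ball by $\lfloor(j/J)^{1/d}\rfloor^d$ cubes of side at most $Crj^{-1/d}$. The representers of the derivatives of order at most $\lfloor\nu\rfloor$ at their centers span a space of dimension at most $j$. By (F2), each $k(\cdot-x_i)$ is within $Cr^\nu j^{-\nu/d}$ of this space. The same holds after applying $1-I_A$ to both the vectors and the space. Therefore
$$\sum_{l>j}\lambda_l\le Cnr^{2\nu}j^{-2\nu/d}.$$

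Taking $j=\lfloor i/2\rfloor$ gives $\lambda_i\le Cnr^{2\nu}i^{-1-2\nu/d}$ for $i\ge2J$. For $i<2J$, the trace gives the same bound with an extra factor $b^2$. Multiplying these bounds and using $n!\ge(n/e)^n$, we get
$$\sigma^{2n}\le b^{4J}\big(Cr^{2\nu}n^{-2\nu/d}\big)^n.$$
If $n>\log b$, then $b^{4J/n}\le e^{4J}$, and so $n\le Cr^d\sigma^{-d/\nu}$. ∎

## B Proof of Lemma 2

Write $\eta=\eta_t$ and $\delta_i=\min_{A_i}g_t$. The expression $\mathbb E(a+sZ)^+$ is nondecreasing in both $a$ and $s\ge0$. Hence $\mathrm{mEI}_i$ is nonincreasing in $i$, and its value at a minimizer of $\mu_t$ is at least $\delta_i$. Since $\mathbb EZ^+<1/2$ and $(\delta_{i-1}-g_t(x_i))^+=\delta_{i-1}-\delta_i$,
$$\max\{\eta,\delta_{i-1}\}\le\mathrm{mEI}_{i-1}(x_i)\le\delta_{i-1}-\delta_i+v_i/2.$$
In particular,
$$\delta_i\le v_i/2,\qquad\eta\le\delta_{i-1}+v_i/2.\tag{B.1}$$

(a) Evaluating $\mathrm{mEI}_q$ at a minimizer of $\mu_t$ gives $\delta_q\le\eta$. If $v_i<\eta$, then $\delta_j<\eta/2$ for all $j\ge i$. The second inequality in (B.1) then gives $v_j>\eta$ for all $j>i$.

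(b) The claim is immediate if $v_i\ge g$. Otherwise $\min\{\delta_{i-1},g\}=\delta_i<g/2$, so $\delta_{i-1}<g/2$ and $\eta\le\mathbb E(v_iZ-g/2)^+$. This forces $v_i>0$. Using $\mathbb E(Z-u)^+\le e^{-u^2/2}$ for $u\ge0$, we obtain $\eta\le g\exp(-g^2/(8v_i^2))$, which implies the claim.

(c) Let $s=s_{A_q}(x)\ge S_{t+1}(x)$. If $s>g_t(x)/z$, then
$$\eta\ge s\,\mathbb E(Z-z)^+\ge s\,\mathbb P(z+1\le Z\le z+2)\ge s\,e^{-(z+2)^2/2-1}\ge s\,e^{-6z^2}.$$

(d) By (a), each round $t$ contributes at least $q-1\ge q/2$ pivots of size at least $\eta_t$. Both claims follow from (3). ∎

## C Proof of Lemma 3

Let $\mathcal G$ be the set of the $n$ good rounds before $T$. Put $\mu_\infty=f$ and $g_\infty=f-\min_Df$, and define
$$P=\bigcup_{j\in\mathcal G\cup\{T,\infty\}}\{x\in D:g_j(x)\le\varepsilon\},\qquad w_t=\max_PS_t,\qquad e_t=\|\mu_{t+1}-\mu_t\|.$$
The sequence $w_t\le1$ is nonincreasing. The increments $\mu_{t+1}-\mu_t$ are orthogonal, so $\sum_te_t^2\le R^2$.

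Suppose $w_T>\varepsilon$, and fix $t\in\mathcal G$. Choose $x\in P$ with $S_{t+1}(x)=w_{t+1}>\varepsilon$, and an index $j\in\mathcal G\cup\{T,\infty\}$ with $g_j(x)\le\varepsilon$. If $j\le t$, Lemma 2(c) would give $S_{t+1}(x)\le S_{j+1}(x)\le\varepsilon$. Hence $j>t$.

The function $\mu_{t+1}-\mu_t$ vanishes on $X_t$. The function $\mu_j-\mu_{t+1}$ vanishes on $X_{t+1}$ and has norm at most $R$. By (1), $|\mu_j-\mu_t|\le e_tw_t+Rw_{t+1}$ on $P$. The set $P$ contains both $x$ and a minimizer of $\mu_t$, so Lemma 2(c) gives
$$zw_{t+1}\le g_t(x)\le\varepsilon+2e_tw_t+2Rw_{t+1}\le2e_tw_t+\tfrac z2w_{t+1}.$$
Thus $w_{t+1}\le4e_tw_t/z$. We now apply the arithmetic–geometric mean inequality to the orthogonal increments, as in Wenzel, Santin and Haasdonk (2023):
$$w_T\le\prod_{t\in\mathcal G}\frac{4e_t}z\le\Big(\frac{4R}{z\sqrt n}\Big)^n.$$

So $w_T$ is always bounded by the maximum in the lemma. If $g_T(x)\le\varepsilon$, then $P$ contains both $x$ and a minimizer of $f$. By (1), $f(x)-\min_Df\le\varepsilon+2Rw_T$. If round $T$ is good, Lemma 2(a) supplies such an $x$ in $X_{T+1}$. ∎

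## D Proof of Lemma 4

### D.1 Estimates for bump functions

From now on, $B(\xi,h)$ denotes an open ball. Fix a smooth function $0\le\chi\le1$ that equals $1$ on $B(0,1/2)$ and has compact support in $B(0,1)$. Let $L$ be the multiple of $(\vartheta^2-\Delta)^m$ that inverts convolution with $k$.

Let $u$ be smooth and supported in $B(0,1)$, let $0<h\le1$, and put $\psi=u((\cdot-\xi)/h)$. We claim that
$$|L\psi(x)|\le C_u\,h^d(h+|x-\xi|)^{-d-2m},\tag{D.1}$$
where $C_u$ is a constant times a $C^N$ norm of $u$, for a fixed $N$.

By scaling, it suffices to bound $|(\rho^2-\Delta)^mu(y)|$ by $C_u(1+|y|)^{-d-2m}$, uniformly for $0<\rho\le\vartheta$. For $|y|\le2$, this follows by Fourier inversion. For $|y|>2$, we use
$$(\rho^2-\Delta)^{-s}u(y)=\frac1{\Gamma(s)}\int_0^\infty\tau^{s-1}e^{-\rho^2\tau}\int(4\pi\tau)^{-d/2}e^{-|y-y'|^2/(4\tau)}u(y')\,dy'\,d\tau.$$
This identity holds for $\operatorname{Re}s>0$. Both sides are entire in $s$, because $y$ is outside the support of $u$. Setting $s=-m$, bounding $e^{-\rho^2\tau}$ by $1$ and integrating in $\tau$ proves (D.1).

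In particular, $L\psi$ is integrable, and $\psi=\int k(\cdot-y)L\psi(y)\,dy$ as an integral in $\mathcal H$. Consequently, for $v\in\mathcal H$ and finite $X$,
$$\langle v,\psi\rangle=\int v\,L\psi,\qquad\|\psi-I_X\psi\|\le\int_{\mathbb R^d}s_X\,|L\psi|.\tag{D.2}$$
The second estimate is a form of the superconvergence argument of Schaback (1999).

Taking $u=\chi$ and $v=\psi$ gives $\|\psi\|\le Ch^{-\nu}$. By (1),
$$s_X(\xi)\ge ch^\nu\qquad\text{if }B(\xi,h)\cap X=\emptyset.\tag{D.3}$$

We also use a *packing fact*. A ball of radius $r$ containing at most $n$ points of $X$, where $n\ge1$, contains a ball of radius $crn^{-1/d}$ that misses $X$.

### D.2 The case $\nu<2$

Choose an interior point $p\in X_0$. Set $f_0=-(R/2)k(\cdot-p)$ and $\beta=2\min\{\nu,1\}$. The series in (F3) gives the required estimates near $p$. Strict monotonicity of $k$ extends the two-sided bound to all of $D$.

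### D.3 The case $\nu>2$

Choose an even integer $\beta\in(\nu,2\nu)$ and a point $p\in[1/4,3/4]^d\setminus X_0$. Let
$$\mathcal U=\{Q\chi:Q\text{ is a polynomial of degree at most }\beta\},$$
a finite-dimensional space. Let $\pi(y)$ be a measurable choice of the point of $X_0$ nearest to $y$. For $u\in\mathcal U$ and $0<r\le1$, put $u_r=u((\cdot-p)/r)$ and
$$\mathcal Au=\int_Dk(\cdot-\pi(y))\,Lu_r(y)\,dy\ \in V_{X_0}.$$

By (D.1), the integral of $|Lu_r|$ is at most $Cr^{-2\nu}\|u\|_{C^\beta}$, and its integral outside $D$ is at most $Cr^d\|u\|_{C^\beta}$. Let $\varpi$ be a common modulus of continuity for the derivatives of $k$ up to order $\beta$, which exists by (F1). Then
$$\|\mathcal Au-u_r\|_{C^\beta(\mathbb R^d)}\le C\big(r^d+r^{-2\nu}\varpi(h_*)\big)\|u\|_{C^\beta}.$$
Write $\widetilde u(y)=\mathcal Au(p+ry)$. This rescaling does not increase $C^\beta$ norms. Given a small $\delta>0$, we can therefore choose first $r$ and then $h_*$, independently of $p$ and $X_0$, so that
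$$\|\widetilde u-u\|_{C^\beta}\le\delta\|u\|_{C^\beta}\qquad(u\in\mathcal U).$$

Let $u_*(y)=(|y|^\beta-1)\chi(y)\in\mathcal U$. Then $u_*(y)-u_*(0)$ lies between $\min\{|y|^\beta,1\}$ and $2^\beta\min\{|y|^\beta,1\}$.

Let $\Pi$ denote the Taylor polynomial of degree $\beta-1$ at $0$. On polynomials of degree less than $\beta$, the linear map $Q\mapsto\Pi\widetilde{Q\chi}$ is within $C\delta$ of the identity. Hence there is such a $Q$, with coefficients of size at most $C\delta$, for which $\Pi\widetilde{Q\chi}=\Pi(u_*-\widetilde{u_*})$.

Put $F=\widetilde{u_*}+\widetilde{Q\chi}$. Then $\Pi(F-u_*)=0$ and $\|F-u_*\|_{C^\beta}\le C\delta$, so
$$|F(y)-u_*(y)|\le C\delta\min\{|y|^\beta,1\}.$$
For small $\delta$, it follows that $F(y)-F(0)$ is comparable to $\min\{|y|^\beta,1\}$.

Let $f_0$ be the positive multiple of $\mathcal A(u_*+Q\chi)$ with norm $R/2$. It satisfies the two-sided bound. It is smooth near $p$ because $p\notin X_0$, and $G_0$ vanishes to order $\beta$ at $p$. Taylor's theorem gives the derivative bounds. ∎

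## E Proof of Theorem 1

Section E.1 proves part (a). Section E.2 sets up an induction for part (b), Sections E.3–E.5 carry out the induction step, and Section E.6 finishes the proof.

### E.1 The upper bound

Take $\varepsilon=q^{-\alpha}$ and $z^2=(\nu/d-\alpha)(\log q)/12$. For large $q$, we have $z\ge2+4R$, and every round is good by Lemma 2(d). Lemma 3 with $n=T$, together with (4), proves (a). It gives the same bound for the best evaluated point after $T+1$ rounds.

### E.2 Construction of the objective

We will choose a constant $c_1\in(0,1]$ in Section E.3, then a small $a_0\in(0,1]$, and finally $q_0$. Unnumbered constants below do not depend on $c_1$ or $a_0$. Condition (4) implies
$$T\le2\alpha\log q/\log\log q.\tag{E.1}$$
All statements for large $q$ are uniform over such $T$.

Fix $\alpha<\alpha_1<\alpha_2<\nu/d$ and $\theta\in(\alpha_2d/\nu,1)$. Put $\zeta=q^{-\alpha_2}$, and in any run define
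$$z_t=\Big(\frac{1-\theta}6\log\frac1{\eta_t}\Big)^{1/2}.$$
By Lemma 2(d) and (E.1), for large $q$,
$$\eta_t\le\eta_t^\theta\le\zeta,\qquad z_t\ge z:=c\sqrt{\log q}\ge\max\{2,\sqrt T\}.$$
Lemma 2(c) becomes
$$S_{t+1}\le\max\{\eta_t^\theta,\ g_t/z_t\}\quad\text{on }D.\tag{E.2}$$

Take $f_0,p,\beta$ from Lemma 4, and set $a=a_0/\sqrt T$. We construct functions $f_t$ and balls $B_t=B(\xi_t,h_t)$, and write
$$G_t=f_t-f_0(p),\qquad\gamma_t=ah_t^\nu.$$
Here $X_t$ and $\mu_t$ are the results of running $t$ rounds on $f_t$.

To start, let $h_0=a^{1/(\beta-\nu)}$, so that $\gamma_0=h_0^\beta$, and choose $\xi_0$ with $|\xi_0-p|=2h_0$. We take $a_0$ small enough that $6h_0<\mathcal M$ and that $B(p,3h_0)\setminus\{p\}$ lies in $D\setminus X_0$ and in the neighborhood of Lemma 4.

Suppose $f_t$ and a ball $B_t$ missing $X_t$ have been constructed, with $t<T$. The data on $X_t$ already determine $\eta_t$ and $z_t$. Define
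$$h_{t+1}=c_1(\gamma_t/z_t)^{1/\nu},\qquad\text{so that}\qquad\gamma_{t+1}=c_1^\nu a\gamma_t/z_t,\tag{E.3}$$
and put
$$\psi_t=(\gamma_{t+1}-G_t)\,\chi\big((\cdot-\xi_t)/h_t\big),\qquad f_{t+1}=f_t+\psi_t.$$
Since $\psi_t$ vanishes on $X_t$, the first $t$ rounds are identical for $f_t$ and $f_{t+1}$. Running one more round on $f_{t+1}$ defines $X_{t+1}$ and $\mu_{t+1}$. Only the center $\xi_{t+1}$ remains to be chosen.

We prove by induction on $t\le T$ that:

(i) $B_t\cap X_t=\emptyset$, and $B_t\subset B(\xi_{t-1},h_{t-1}/4)$ if $t\ge1$;

(ii) $\|f_t-\mu_t\|\le1/2$, and $|f_t-\mu_t|\le(G_t+\zeta)/2$ on $D$;

(iii) $\gamma_t\ge q^{-\alpha_1}$.

They hold at $t=0$ for large $q$, because $\mu_0=f_0$. Assume that they hold for all $j\le t$, where $t<T$.

The function $G_{j+1}$ is a pointwise convex combination of $G_j$ and $\gamma_{j+1}$, and it equals $\gamma_{j+1}$ on $B(\xi_j,h_j/2)$. Thus $G_j\equiv\gamma_j$ on $B_j$ for $1\le j\le t$. Lemma 4 handles $j=0$. There is therefore a constant $C_0\ge1$ such that, for large $q$ and $j\le t$,
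$$\gamma_j/C_0\le G_j\le C_0\gamma_j\ \text{ on }B_j,\qquad\gamma_{j+1}\le G_{j+1}\le G_j\ \text{ on }B_0,\qquad G_{j+1}=G_0\ \text{ off }B_0.\tag{E.4}$$
In particular, $G_j\ge0$ on $D$ and $G_j(p)=0$. Hence (ii) and (E.2) give, on $D$,
$$G_j/2-\zeta\le g_j\le3G_j/2+\zeta,\qquad S_{j+1}\le\zeta+2G_j/z_j.\tag{E.5}$$

Finally, the functions $y\mapsto\psi_j(\xi_j+h_jy)/\gamma_j$ are uniformly bounded in each $C^N$. For $j=0$ this uses the derivative bounds of Lemma 4. By (D.1),
$$|L\psi_j(x)|\le C\gamma_jh_j^d(h_j+|x-\xi_j|)^{-d-2m}.\tag{E.6}$$

### E.3 Proof that an empty ball remains

We first count the starting points of round $t$ that fall in $B_t$. By (E.4), (E.5) and (iii), they satisfy $\eta_t\le\gamma_t/(4C_0)\le g_t\le C$. By Lemma 2(b), their pivots are at least $c\gamma_t/z_t$.

We have $S_t\le bh_t^\nu$ on $B_t$ for a suitable $b\ge1$. For $t=0$, take $b=h_0^{-\nu}$. For $t\ge1$, we can take $b=1+2C_0c_1^{-\nu}$, because
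$$S_t\le\zeta+2C_0\gamma_{t-1}/z_{t-1}\le(1+2C_0c_1^{-\nu})h_t^\nu\quad\text{on }B_t.$$
In both cases $\log b\le(z_t/a)^{d/\nu}$ for large $q$. Lemma 1 with $A=X_t$ bounds the number of these starting points by
$$\log b+Ch_t^d(z_t/\gamma_t)^{d/\nu}\le C(z_t/a)^{d/\nu}.$$

Any other point of $X_{t+1}\cap B_t$ differs from some starting point $x$ of round $t$ by a nonzero vector of $\mathcal M\mathbb Z^d$. Such an $x$ satisfies $|x-p|\ge\mathcal M-3h_0>\mathcal M/2$. Thus $x\notin B_0$ and $g_t(x)\ge c$, so its pivot is at least $c/z_t$ by Lemma 2(b). By (3), there are at most $Cz_t^{d/\nu}$ such points $x$. Each contributes at most one point to $B_t$, whose diameter is less than $\mathcal M$.

Altogether, $|X_{t+1}\cap B_t|\le C(z_t/a)^{d/\nu}$. By the packing fact, $B(\xi_t,h_t/4)$ contains a ball that misses $X_{t+1}$ and has radius
$$ch_t(a/z_t)^{1/\nu}=c(\gamma_t/z_t)^{1/\nu}.$$
This constant $c$ is independent of $c_1$ and $a_0$. We fix $c_1=\min\{c,1\}$ and take $\xi_{t+1}$ to be the center of the ball. This proves (i) at $t+1$.

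### E.4 Proof that the predictor follows the valleys

We first show that, for $j\le t$,
$$G_j(x)\le Ca(h_j+|x-\xi_j|)^\nu\qquad(x\in B_0).\tag{E.7}$$
Let $i\le j$ be the largest index with $x\in B_i$. If $i=j$, then (E.7) follows from (E.4). If $i<j$, then $G_j(x)=G_{i+1}(x)$, and there are two cases.

- If $|x-\xi_i|\ge h_i/2$, then $G_j(x)\le C_0ah_i^\nu$ and $|x-\xi_j|\ge h_i/4$.
- If $|x-\xi_i|<h_i/2$, then $G_j(x)=ah_{i+1}^\nu$ and $|x-\xi_j|\ge3h_{i+1}/4$.

This proves (E.7).

By (iii), $\zeta\le\gamma_j/z$ for large $q$. So (E.5) and (E.7) give $S_{j+1}(x)\le C(a/z)(h_j+|x-\xi_j|)^\nu$ on $B_0$. Using (E.6) and $2m=2\nu+d$, we get
$$\int_{B_0}S_{j+1}|L\psi_j|\le C\frac az\gamma_jh_j^{d+\nu-2m}=\frac{Ca^2}z.$$

Outside $B_0$, we have $|x-\xi_j|\ge3h_0/4$ and $|x-p|\le5|x-\xi_j|$. It follows that $S_{j+1}(x)\le C|x-\xi_j|^\beta$ there. On $D$, this comes from (E.5) and $\zeta\le h_0^\beta$. Outside $D$, it comes from $S_{j+1}\le1$ and the fact that $p$ is interior. Since $\beta<2m$,
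$$\int_{\mathbb R^d\setminus B_0}S_{j+1}|L\psi_j|\le C\gamma_jh_j^dh_0^{\beta-2m}=Ca^2(h_j/h_0)^{\nu+d}.$$

The projection $I_{X_{t+1}}$ fixes $f_0$. Also $S_{t+1}\le S_{j+1}$ and $h_j\le4^{-j}h_0$. Summing (D.2) over $j\le t$ and using $z\ge\sqrt T$ gives
$$\|f_{t+1}-\mu_{t+1}\|\le Ca^2(1+T/z)\le Ca_0a.\tag{E.8}$$

On $B_t$, (E.3) and (E.4) give $G_t/z_t\le C_0G_{t+1}/(c_1^\nu a)$. The same inequality holds on $D\setminus B_t$, where $G_t=G_{t+1}$. Thus (E.5) yields
$$S_{t+1}\le\zeta+\frac{2C_0}{c_1^\nu a}G_{t+1}\quad\text{on }D.$$
Choose $a_0$ so small that the right side of (E.8) is at most $c_1^\nu a/(4C_0)$. Then (1) proves (ii) at $t+1$.

### E.5 Proof that the decoy remains attractive

By (E.3), a lower bound on $\gamma_{t+1}$ requires an upper bound on $\prod_{j\le t}z_j$. Define
$$\kappa=\Big(\frac d\nu-\frac d\beta\Big)^{-1},\qquad\omega_j=\max_{D\setminus B_0}(S_j-G_0)\quad(1\le j\le t+1).$$
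The sequence $\omega_j$ is nonincreasing. We show that it can fall only by a factor $CT^\kappa$ in total, while every unusually large $z_j$ forces it to fall.

*Lower bound for $\omega_j$.* Mesh confinement gives $|X_j|\le N:=CTq$. Define $r$ by $r^{\beta-\nu}=c'N^{-\nu/d}$, with $c'$ a small constant. For large $q$ we have $r\le h_0$, so $B(p,r)\subset D\setminus B_0$. By the packing fact, (D.3) and Lemma 4,
$$\omega_j\ge cr^\nu N^{-\nu/d}-Cr^\beta\ge r^\beta\ge c(Tq)^{-\kappa}.\tag{E.9}$$

*Upper bound for $\omega_1$.* In round $0$ we have $g_0=G_0$. Write $\eta=\eta_0$, and discard the possible exceptional point of Lemma 2(a). Put each remaining starting point in class $0$ if $G_0\le\eta$ there, and in class $l\ge1$ if $2^{l-1}\eta<G_0\le2^l\eta$. At most $C\log(1/\eta)$ classes are nonempty.

Class $l$ lies in a ball of radius $r_l=C(2^l\eta)^{1/\beta}$. Its pivots are at least $c2^l\eta/\sqrt{1+l}$, by Lemma 2(a) and (b). We apply Lemma 1 to each class with $b=\max\{1,r_l^{-\nu}\}$ and add the results:
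$$q-1\le C\log^2(1/\eta)+C\sum_{l\ge0}(1+l)^{d/(2\nu)}(2^l\eta)^{-1/\kappa}\le C\eta^{-1/\kappa}.$$
Lemma 2(c), with its parameter equal to $1$, now gives
$$\omega_1\le e^6\eta_0\le Cq^{-\kappa}.\tag{E.10}$$

*Decrease of $\omega_j$.* Let $1\le j\le t$. On $D\setminus B_0$ we have $f_j=f_0$, so (1) and (ii) give
$$|\mu_j-f_0|\le S_j/2\le(G_0+\omega_j)/2.$$
On $B_0$, (ii), (iii) and (E.4) give $\mu_j-f_0(p)\ge(\gamma_j-\zeta)/2\ge0$. Hence $\min_D\mu_j\ge f_0(p)-\omega_j/2$, and so $g_j\le3G_0/2+\omega_j$ on $D\setminus B_0$. Since $z_j\ge2$, (E.2) implies
$$\omega_{j+1}\le\max\{\eta_j^\theta,\ \omega_j/z_j\}.$$

If $\omega_{j+1}\le\eta_j^\theta$, then (E.9) and (E.1) give $z_j\le C\sqrt{\log q}$. Otherwise $z_j\le\omega_j/\omega_{j+1}$. In both cases,
$$z_j\le C\sqrt{\log q}\;\omega_j/\omega_{j+1}.$$
Also $z_0\le C\sqrt{\log q}$, by (E.9) and the first inequality in (E.10). The product telescopes, and (E.9) and (E.10) give
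$$\prod_{j=0}^tz_j\le(C\log q)^{T/2}\frac{\omega_1}{\omega_{t+1}}\le CT^\kappa(C\log q)^{T/2}.$$

Recall that $a=a_0/\sqrt T$ and $\gamma_0=a^{\beta/(\beta-\nu)}$. Any fixed power of $T$ is at most exponential in $T$. By (E.3), there is thus a constant $c_2>0$, depending also on $a_0$ and $c_1$, with
$$\gamma_{t+1}=\frac{\gamma_0(c_1^\nu a)^{t+1}}{\prod_{j\le t}z_j}\ge c_2^T(T\log q)^{-T/2}.\tag{E.11}$$
By (4) and (E.1), the right side is at least $q^{-\alpha-o(1)}$. This proves (iii) at $t+1$ for large $q$, and the induction is complete.

### E.6 Proof of the lower bound

Let $\hat x_T$ be the point reported after $T$ rounds on $f_T$. The ball $B_T$ contains two disjoint balls of radius $h_T/2$. Choose one of them, $B(\xi',h_T/2)$, that misses $\hat x_T$, and set
$$\psi_T=-2\gamma_T\,\chi\big(2(\cdot-\xi')/h_T\big),\qquad f=f_T+\psi_T.$$
Since $\psi_T$ vanishes on $X_T$, the algorithm also reports $\hat x_T$ on $f$. We have $f(\hat x_T)=f_T(\hat x_T)\ge f_0(p)$, whereas $f(\xi')=f_0(p)-\gamma_T$. The error is therefore at least $\gamma_T$.

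It remains to check the norm. For $0\le i\le j\le T$, (D.1), (D.2) and (E.6) give
$$|\langle\psi_i,\psi_j\rangle|\le\|\psi_j\|_{L^1}\|L\psi_i\|_\infty\le C\gamma_jh_j^d\,\gamma_ih_i^{-2m}=Ca^2(h_j/h_i)^{\nu+d}\le Ca^24^{-(j-i)}.$$
Hence
$$\Big\|\sum_{j=0}^T\psi_j\Big\|^2\le C(T+1)a^2\le Ca_0^2.$$
This is at most $R^2/4$ for small $a_0$, so $\|f\|\le R$. Part (b) now follows from (E.11) with $t=T-1$. ∎

## F Proof of Theorem 2 and Corollary 1

Write $\ell=\log(1/\varepsilon)$. In Sections F.1 and F.2, take $\alpha=\nu/(2d)$.

### F.1 The upper bound on the number of rounds

Put $\varepsilon'=\varepsilon/(1+2R)$, and define good rounds with $\varepsilon'$ in place of $\varepsilon$. By Lemma 3, both reporting rules have error at most $\varepsilon$ once $n+1$ good rounds have occurred, provided that $(4R/(z\sqrt n))^n\le\varepsilon'$.

Suppose first that $q$ exceeds a large constant and $q^{-\alpha}\le\varepsilon'$. With $z$ as in Section E.1, every round is good and $4R/z\le(\log q)^{-1/4}$. So $n\le1+C\ell/\log\log(2q)$ suffices.

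In the remaining case, $\log\log(2q)\le C\log\ell$ for small $\varepsilon$. Take $z=2+4R$. By Lemma 2(d), at most $C\varepsilon^{-d/\nu}/q$ rounds fail to be good. It suffices to have $n^{-n/2}\le\varepsilon'$, which holds for some
$$n\le C\ell/\log\ell\le C\ell/\log\log(2q).$$
All these bounds are uniform in $f$, so the upper bound follows.

### F.2 The lower bound on the number of rounds

We first use the standard bump argument, as in Bull (2011). Run the algorithm on $f=0$. The set $X_T\cup\{\hat x_T\}$ has at most $CqT$ points, so it misses a ball $B(\xi,h)\subset D$ with $h=c(qT)^{-1/d}$. The objective $-ch^\nu\chi((\cdot-\xi)/h)$ has norm at most $R$ and produces the same run. Thus
$$E(q,T)\ge c(qT)^{-\nu/d},\tag{F.1}$$
and $\mathcal T(q,\varepsilon)\ge\max\{1,c\varepsilon^{-d/\nu}/q\}$.

If $q\le\varepsilon^{-d/(2\nu)}$, this already dominates $c\ell$. Otherwise $q\ge q_0$ for small $\varepsilon$, and $q^\alpha>\varepsilon^{-1/4}$. Suppose $E(q,T)\le\varepsilon$. If (4) fails, then $(T\log q)^{T/2}>\varepsilon^{-1/4}$. If (4) holds, Theorem 1(b) gives $\varepsilon\ge(T\log q)^{-T}$ for large $q$. In both cases,
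$$T\log(T\log q)\ge\ell/2.$$
When $T\le\log q$, this yields $T\ge\ell/(4\log\log q)$. When $T>\log q$, we have $T\ge c\ell$ directly. Theorem 2 follows. ∎

### F.3 The two asymptotic regimes

For Corollary 1(a), inequality (F.1) shows that the required $q$ tends to infinity as $\varepsilon\to0$. For fixed $T$ and large $q$, Theorem 1 shows that $E(q,T)$ is comparable to $(\log q)^{-T/2}$. Solving for $q$ gives the claim.

For Corollary 1(b), let $q=\lceil\varepsilon^{-A}\rceil$ and choose $\alpha<\nu/d$ with $A\alpha>1$. Fix $0<b<A\alpha$. Uniformly for $1\le T\le b\ell/\log\ell$,
$$\tfrac T2\log(T\log q)\le(b+o(1))\ell,$$
with asymptotic equality at $T=\lfloor b\ell/\log\ell\rfloor$. So (4) holds for these $T$, and the factors $c^T$ and $C^T$ in Theorem 1 are $e^{o(\ell)}$.

If $b<1$, Theorem 1(b) gives $E(q,T)\ge\varepsilon^{b+o(1)}>\varepsilon$ for all these $T$. If $b>1$, Section E.1 gives error at most $\varepsilon^{b+o(1)}\le\varepsilon$ within $\lfloor b\ell/\log\ell\rfloor+1$ rounds, for either reporting rule. Letting $b$ tend to $1$ from both sides completes the proof. ∎
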